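# SMOOTH BACKFITTING IN GENERALIZED ADDITIVE MODELS: THE EXACT AND OPTIMAL DISTANCE TO THE ORACLE

Claude

*Autonomous unpublished manuscript*

Yu, Park and Mammen [*Ann. Statist.* **36** (2008) 228–260] proved that, for a concave quasilikelihood, local linear smooth backfitting has the same limit law at the scale $n^{-2/5}$ as an oracle that knows the other components. We determine the difference between the two estimators. Multiplied by $\sqrt n$, it converges in the supremum norm to an explicit Gaussian process, with no undersmoothing and with data-driven bandwidths. In exponential families no estimator follows the oracle more closely, in the local asymptotic minimax sense and including the constant. The results need no concavity and only two moments of the response. At the optimal bandwidth they need weighted bivariate design densities that are Hölder continuous of order $1/2$, and this order is sharp. We also give an algorithm that converges from arbitrary bounded initial values.

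**1. Introduction.** A *generalized additive model* describes the regression function $m(\mathbf x)=E(Y|\mathbf X=\mathbf x)$ of a response on $d\ge2$ covariates by

$$g(m(\mathbf x))=\eta_0+\eta_1(x_1)+\cdots+\eta_d(x_d),\tag{1}$$

with a known link $g$. The benchmark for estimating $\eta_j$ is the *oracle estimator*. This is the univariate local quasilikelihood fit of Fan, Heckman and Wand [3], computed as if the other terms in (1) were given. We ask how closely a feasible estimator can follow it.

For the identity link, Mammen, Linton and Nielsen [12] showed that local linear smooth backfitting has the oracle bias and variance. Horowitz, Klemelä and Mammen [6] obtained first-order oracle results for other smoothers, and Hiabu, Mammen and Meyer [5] gave a geometric treatment. The closest antecedent of our expansion is due to Mammen and Park [13]. For the identity link, they expanded the stochastic part of the estimator up to $o_p(n^{-1/2})$, with a correction term that is a bounded weighted average of the errors. For the whole estimator, the recent uniform expansion of Kim and Choi [9, Proposition 2.1], based on Jeon et al. [8], has remainder $O_p(\sqrt{\log n/n})+o_p(\sum_kh_k^2)$. At the optimal bandwidth this is $o_p(n^{-2/5})$.

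For general links, Horowitz and Mammen [7] constructed a two-stage estimator with the oracle limit law. Yu, Park and Mammen [17, Theorem 6] proved the oracle limit law for the maximizer of a smoothed quasilikelihood, and Lee, Mammen and Park [10] extended the method to varying coefficient models. The theorem in [17] assumes a strictly concave quasilikelihood. Remark 5 there relaxes this for the root reached from a consistent pilot estimator. Liu, Yang and Härdle [11], who allow dependent data, obtained a uniform distance $O(n^{-1/2}\log n)$ to the oracle for a different estimator, built on an undersmoothed spline pilot. To our knowledge, neither the limit law of the distance to the oracle nor a lower bound over all estimators was known, even for the identity link.

We strengthen Theorem 6 of [17] as follows.

- The distance between the estimator of [17] and the oracle is of exact order $n^{-1/2}$ on the whole interval, and we identify its limit process (Theorem 2).
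- In exponential families this limit is the best attainable by any estimator (Theorem 3).
- Concavity is unnecessary. In an arbitrarily large bounded set the backfitting equations have only one solution, and a gradient iteration finds it from every starting point (Theorems 1 and 5). This covers least squares with a nonlinear link and binary regression with the Cauchy link.
- Our exponent relating the largest bandwidth to the smoothness of the design cannot be improved (Theorem 4).

Two ideas drive the proofs. First, the full-dimensional kernel smoother may be inconsistent, but it is accurate when tested against products of bounded univariate functions. We measure this in a localized analogue of the cut norm of Frieze and Kannan [4]. That lets us carry to function space a monotonicity argument used for parametric nonconvex losses by Mei, Bai and Montanari [14]. Second, the bias that one component passes to another is a product of two projection residuals, and so is smaller than the bias itself. A similar effect underlies twicing kernels (Newey, Hsieh and Robins [15]) and the plug-in property (Bickel and Ritov [1]).

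Section 2 defines the estimators, Section 3 states the results, and Section 4 contains the proofs.

**2. Estimation with local polynomial smoothing.** Let $(\mathbf X^i,Y^i)$, $1\le i\le n$, be independent copies of $(\mathbf X,Y)$, where $\mathbf X\in[0,1]^d$ and $d$ is fixed. Put $\mu=g^{-1}$. For a working variance function $V$, the quasilikelihood satisfies $\partial Q(m,y)/\partial m=(y-m)/V(m)$. Let $q_k(u,y)$ be the $k$th derivative of $Q(\mu(u),y)$ in $u$, so that

$$q_1(u,y)=\{y-\mu(u)\}\psi(u),\qquad \psi=\mu'/V(\mu).$$

We write $\mathcal H$ for the space of additive functions $f=f_0+\sum_jf_j(x_j)$ with $f_0\in\mathbb R$, $f_j\in L_2[0,1]$ and $\int_0^1f_j=0$.

2.1. *The smoothed quasilikelihood.* We fit local polynomials of degree $r-1$, where $r\ge2$. The local linear fit of [17] is the case $r=2$. For a base kernel $K^0$, bandwidths $\mathbf h=(h_1,\dots,h_d)$ and $z,u\in[0,1]$, let

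$$K_j(z,u)=\frac{K^0((z-u)/h_j)}{\int_0^1K^0((v-u)/h_j)\,dv},\qquad U_j(z,u)=\Big(\Big(\frac{u-z}{h_j}\Big)^a\Big)_{0\le a<r}.$$

The parameter is a tuple $\theta=(\theta_0,\theta_1,\dots,\theta_d)$ in the Hilbert space $\mathcal G=\mathbb R\times L_2([0,1],\mathbb R^r)^d$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$. Put $\|\theta\|_\infty=\max\{|\theta_0|,\sup_{j,z}|\theta_j(z)|\}$ and

$$\theta_j[z,u]=\theta_j(z)^TU_j(z,u),\qquad \theta[\mathbf z,\mathbf u]=\theta_0+\sum_j\theta_j[z_j,u_j].$$

For a function $\Phi(\mathbf z,\mathbf u,y)$, define

$$\mathbb P_n^{j,x}\Phi=\frac1n\sum_{i=1}^n\int\Phi(\mathbf z,\mathbf X^i,Y^i)\prod_{l=1}^dK_l(z_l,X_l^i)\,d\mathbf z_{-j}\Big|_{z_j=x},\qquad \mathbb P_n\Phi=\int_0^1\mathbb P_n^{j,x}\Phi\,dx.$$

Their expectations, with $\Phi$ held fixed, are $\mathbb P^{j,x}\Phi$ and $\mathbb P\Phi$. Since $\int K_l(z,u)\,dz=1$, $\mathbb P_n\Phi$ is the ordinary sample mean when $\Phi$ does not depend on $\mathbf z$. Inside these averages we abbreviate $\theta[\mathbf z,\mathbf u]$ to $\theta$, $U_j(z_j,u_j)$ to $U_j$, and $\eta(\mathbf u)$ to $\eta$. The smoothed quasilikelihood of [17] is then

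$$SQ(\theta)=\mathbb P_nQ(\mu(\theta),Y).$$

2.2. *Backfitting equations and the oracle.* The gradient $\widehat{\mathbf F}\theta\in\mathcal G$ of $SQ$ has entries

$$\widehat F_0\theta=\mathbb P_nq_1(\theta,Y),\qquad(\widehat F_j\theta)(x)=\mathbb P_n^{j,x}[U_jq_1(\theta,Y)].$$

Let $S_j\theta_j(u)=\int K_j(z,u)\theta_j[z,u]\,dz$ and $S\theta=\theta_0+\sum_jS_j\theta_j$. We fix the additive constants by working in

$$\mathcal G^0=\Big\{\theta\in\mathcal G:\int_0^1S_j\theta_j=0\text{ for all }j\Big\},\qquad\Theta_M=\{\theta\in\mathcal G^0:\|\theta\|_\infty\le M\}.$$

The *smooth backfitting estimator* $\widehat\theta$ is the solution of $\widehat{\mathbf F}\theta=0$ in $\Theta_M$, and $\widehat\eta_j$ is the first coordinate of $\widehat\theta_j$. The norming used in [17] shifts the components by constants and is treated in Corollary 1.

For $\eta\in\mathcal H$, write $\eta_{-j}=\eta-\eta_j$. Let $\widetilde\theta_j^{\,\eta}(x)$ be the solution $t\in\mathbb R^r$, $|t|\le M$, of

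$$\mathbb P_n^{j,x}[U_j\,q_1(\eta_{-j}+t^TU_j,Y)]=0,\tag{2}$$

and let $\widetilde\eta_j^{\,\eta}$ be its first coordinate. This is the univariate local quasilikelihood equation with offset $\eta_{-j}$. The oracle estimator is $\widetilde\eta_j=\widetilde\eta_j^{\,\eta^*}$, where $\eta^*$ is the true function. Each estimator is set to zero if its equation has no unique continuous solution.

2.3. *An iterative algorithm.* Let $\Pi_M$ be the projection in $\mathcal G$ onto the closed convex set $\Theta_M$. For a step size $\lambda>0$, put

$$\theta^{(k+1)}=\Pi_M\big(\theta^{(k)}+\lambda\widehat{\mathbf F}\theta^{(k)}\big).\tag{3}$$

**3. Asymptotic and algorithmic properties.** Write $s=q_1(\eta^*(\mathbf X),Y)$, $W=-q_2(\eta^*(\mathbf X),Y)$ and $\omega=E(W|\mathbf X)$. With $p_j$ and $p_{jk}$ the densities of $X_j$ and $(X_j,X_k)$, let

$$w_j(u)=E(\omega|X_j=u)p_j(u),\qquad w_{jk}(u,v)=E(\omega|X_j=u,X_k=v)p_{jk}(u,v).$$

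The bandwidth vector ranges over $I_n=[h_-,h_+]^d$, where $h_-\le h_+$ are deterministic sequences. The constant $M$ is any number larger than $|\eta_0^*|$ and all $\|\eta_j^*\|_\infty$.

ASSUMPTIONS.

A1. The $p_j$ are bounded away from zero and the $p_{jk}$ are bounded. For some $c>0$, $Ef(\mathbf X)^2\ge c(f_0^2+\sum_j\int f_j^2)$ for all $f\in\mathcal H$.

A2. $\mu$ is three times continuously differentiable on $\mathbb R$ and $\mu'$ has no zeros. $V$ is positive and twice continuously differentiable on the range of $\mu$. $E(Y^2|\mathbf X)$ is bounded.

A3. The components of $\eta^*\in\mathcal H$ are $r$ times continuously differentiable, and one of the following holds:

(a) $m=\mu(\eta^*)$;

(b) $E(s|X_j)=0$ for all $j$, and $m(\mathbf X)$ lies in a compact set on which $q_2(u,\cdot)<0$ for all $u$.

A4. $K^0$ is a symmetric probability density that is Lipschitz on $\mathbb R$ and vanishes outside $[-1,1]$.

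A5. The $w_{jk}$ are Hölder continuous of some order $\gamma\in(0,1)$.

A6. $nh_-^4\to\infty$ and $nh_+^{2r+2\gamma}=O(1)$.

The assumptions of [17] imply these with $r=2$ and $\gamma=1/2$. In particular, the inequality in A1 holds whenever $\mathbf X$ has a density bounded away from zero. Case A3(a) involves no concavity. Case A3(b) allows (1) to be false when concavity holds, and $\eta^*$ is then the best additive approximation. For every $r$, A6 admits the optimal order $n^{-1/(2r+1)}$ exactly when $\gamma\ge1/2$.

3.1. *The distance to the oracle.* We begin by showing that the estimators are well defined.

THEOREM 1 (Existence and uniqueness). *Assume A1–A4, $h_+\to0$ and $nh_-^2\to\infty$. With probability tending to one, the following hold for all $\mathbf h\in I_n$.*

(i) *The equation $\widehat{\mathbf F}\theta=0$ has exactly one solution $\widehat\theta$ in $\Theta_M$. It is continuous and is the unique maximizer of $SQ$ over $\Theta_M$.*

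(ii) *For $\eta=\eta^*$ and all $j,x$, equation (2) has exactly one solution with $|t|\le M$. It is continuous in $x$.*

(iii) *If $q_2(u,y)<0$ for all $u$ and all $y$ in the range of $Y$, then $\widehat\theta$ is the unique maximizer of $SQ$ over $\mathcal G^0$.*

The weight $\omega$ lies between two positive constants; see (10) below. Hence $\mathcal H$ is a Hilbert space under $\langle f,f'\rangle_w=E[\omega f(\mathbf X)f'(\mathbf X)]$. Define

$$\Lambda_jf(x)=f_0+\sum_{k\ne j}\int f_k(v)\frac{w_{jk}(x,v)}{w_j(x)}\,dv.$$

Let $\rho^{j,x}\in\mathcal H$ be the element with $\langle\rho^{j,x},f\rangle_w=\Lambda_jf(x)$ for all $f\in\mathcal H$. Testing against functions of one coordinate shows that $\rho=\rho^{j,x}$ is characterized by the linear backfitting system

$$\rho_j+\Lambda_j\rho=\frac1{w_j},\qquad\rho_k+\Lambda_k\rho=\frac{w_{jk}(x,\cdot)}{w_j(x)\,w_k}\quad(k\ne j).\tag{4}$$

The next theorem is our main result.

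THEOREM 2 (Asymptotic distribution of the distance). *Under A1–A6, for each $j$,*

$$\sup_{\mathbf h\in I_n}\ \sup_{x\in[0,1]}\big|\widehat\eta_j(x)-\widetilde\eta_j(x)+\mathbb P_n(s\rho^{j,x})\big|=o_p(n^{-1/2}).\tag{5}$$

*For any bandwidths, possibly random, that lie in $I_n$ with probability tending to one,*

$$\sqrt n\,(\widehat\eta_1-\widetilde\eta_1,\dots,\widehat\eta_d-\widetilde\eta_d)\Longrightarrow(G_1,\dots,G_d)\quad\text{in }(C[0,1])^d.$$

*The limit is centered Gaussian with $E\,G_j(x)G_k(x')=E[s^2\rho^{j,x}(\mathbf X)\rho^{k,x'}(\mathbf X)]$.*

REMARK 1. The limit does not depend on the kernel, the bandwidths or the degree of the fit. Since $\langle\rho^{j,x},1\rangle_w=1$, each $G_j(x)$ is nondegenerate if $\operatorname{var}(Y|\mathbf X)>0$ almost surely. The function $V$ need not describe the true variance.

COROLLARY 1. *Assume A1–A5 with $r=2$ and $\gamma=1/2$, and let $n^{1/5}h_j\to\delta_j>0$. Suppose that $E|Y|^{5/2}<\infty$ and that $\tau_j(u)=E(s^2|X_j=u)p_j(u)$ is continuous at $x_j\in(0,1)$. Then the variables $n^{2/5}\{\widehat\eta_j(x_j)-\eta_j^*(x_j)\}$ converge jointly to independent normal variables with means and variances*

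$$\tfrac12\delta_j^2\eta_j^{*\prime\prime}(x_j)\int t^2K^0(t)\,dt\qquad\text{and}\qquad\frac{\tau_j(x_j)}{\delta_jw_j(x_j)^2}\int K^0(t)^2\,dt.$$

*The same holds under the norming of [17]. Under either norming, the error of the intercept is $o_p(n^{-2/5})$.*

REMARK 2. The corollary contains the statement of Theorem 6 in [17] about the component functions. That theorem also reports an intercept bias of order $n^{-2/5}$, whereas we find none. Our conclusion agrees with the case of least squares with the identity link, where the intercept estimator of [17] is $\overline Y$ and its target is $EY$.

3.2. *Optimality and convergence of the algorithm.* Suppose that the conditional law of $Y$ belongs to an exponential family with densities $\exp[\{y\vartheta-b(\vartheta)\}/\sigma^2+c(y)]$, whose means include the range of $\mu$. Let $V$ be its variance function, so that $\operatorname{var}(Y|\mathbf X)=\sigma^2V(m(\mathbf X))$.

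Let $\mathcal D$ consist of the $f\in\mathcal H$ with $r$ times continuously differentiable components. Let $P_{n,f}$ be the law of the sample when $\eta^*$ is replaced by $\eta^*+f/\sqrt n$ and the design law is unchanged. Take any continuous seminorm $\|\cdot\|$ on $C[0,1]$ and any bounded, continuous, nondecreasing function $\ell\ge0$. For a sequence $T=(T_n)$ of $C[0,1]$-valued estimators, define

$$\mathcal R(T)=\sup_{J\subset\mathcal D\text{ finite}}\ \liminf_{n\to\infty}\ \max_{f\in J}E_{n,f}\,\ell\Big(\sqrt n\,\big\|T_n-\widetilde\eta_j^{\,\eta^*+f/\sqrt n}\big\|\Big).$$

Thus, under each law, $T_n$ is compared with the oracle for that law.

THEOREM 3 (Optimality). *In this setting, assume A1–A6 with A3(a), and fix a deterministic sequence $\mathbf h\in I_n$. Then every sequence of estimators satisfies*

$$\mathcal R(T)\ge E\,\ell(\|G_j\|)=\mathcal R(\widehat\eta_j).$$

REMARK 3. The bound also applies to estimators that know the design law. It is not an artifact of the norming, because the seminorm may ignore constants. For example, let $d=2$ and $\|\varphi\|^2=\min_c\int(\varphi-c)^2w_1$. Let $\kappa_\nu$ be the singular values of $\Lambda_1:L_2(w_2)\to L_2(w_1)$ on centered functions, with singular functions $b_\nu(x_2)$ and $a_\nu(x_1)$. The functional $f\mapsto\int a_\nu w_1\Lambda_1f$ is represented by $\kappa_\nu(b_\nu-\kappa_\nu a_\nu)/(1-\kappa_\nu^2)$. Summing the squared norms gives

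$$E\|G_1\|^2=\sigma^2\sum_\nu\frac{\kappa_\nu^2}{1-\kappa_\nu^2}.$$

THEOREM 4 (Sharpness). *Let $r\ge2$ and $\gamma\in(0,1)$. There is a Gaussian additive model with $d=2$, satisfying A1–A5, with the following property. If $h_1=h_2=n^{-a}$ and $1/(4r)<a<1/(2r+2\gamma)$, then*

$$\sqrt n\,|\widehat\eta_1(1/2)-\widetilde\eta_1(1/2)|\to\infty\quad\text{in probability}.$$

*In particular, at the bandwidth $n^{-1/(2r+1)}$ the conclusion of Theorem 2 can fail for every $\gamma<1/2$.*

We do not claim that the lower bandwidth limit in A6 is sharp.

THEOREM 5 (Global convergence). *Under the conditions of Theorem 1 there are constants $c,\lambda_0>0$ such that, with probability tending to one, the iteration (3) satisfies*

$$\|\theta^{(k)}-\widehat\theta\|_2^2\le(1-c\lambda)^k\|\theta^{(0)}-\widehat\theta\|_2^2$$

*for all $\mathbf h\in I_n$, $\theta^{(0)}\in\Theta_M$, $\lambda\in(0,\lambda_0]$ and $k\ge0$.*

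The Newton iteration of [17] is faster near the solution, but its guarantee requires a starting point close to $\widehat\theta$.

**4. Proofs and technical details.** The constants $c,C>0$ do not depend on $n$, $\mathbf h$ or $x$. All order symbols are uniform in $\mathbf h\in I_n$ and $x\in[0,1]$. Probabilities are outer probabilities where necessary, and we take $h_+\le1/4$. We use two results from van der Vaart and Wellner [16]. They are special cases of Theorems 2.14.1 and 3.11.5 there.

PROPOSITION 1. *Let $\mathcal F$ be a pointwise measurable class with envelope $F$. Suppose that, for every finitely supported probability measure $P'$, the logarithm of its $L_2(P')$ covering number at radius $t\|F\|_{L_2(P')}$ is at most $\mathcal E(t)$. Then*

$$E\sup_{f\in\mathcal F}|(\mathbb P_n-\mathbb P)f|\le Cn^{-1/2}(\mathbb PF^2)^{1/2}\int_0^1\sqrt{1+\mathcal E(t)}\,dt.$$

PROPOSITION 2. *Let $\mathcal D$ be a linear subspace of a Hilbert space with norm $|\cdot|$. Suppose that, under $P_{n,0}$, $\log(dP_{n,f}/dP_{n,0})=\Delta_{n,f}-|f|^2/2+o_p(1)$, where the finite-dimensional laws of $\Delta_{n,\cdot}$ converge to those of the isonormal process. Let $\Lambda:\mathcal D\to C[0,1]$ be bounded and linear. Let $G$ be a centered Gaussian element of $C[0,1]$ such that, for each continuous linear functional $\nu$, $\operatorname{var}(\nu G)$ is the squared norm of $\nu\Lambda$. Then, with $\ell$ and $\|\cdot\|$ as in Section 3.2, all $C[0,1]$-valued statistics $T_n$ satisfy*

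$$\sup_{J\text{ finite}}\liminf_n\max_{f\in J}E_{n,f}\,\ell(\|T_n-\Lambda f\|)\ge E\,\ell(\|G\|).$$

Lemmas 1–5 use only the conditions of Theorem 1.

Let $N=\lceil1/h_-\rceil$, and let $\mathcal L$ be the class of $N$-Lipschitz functions from $[0,1]$ to $[-1,1]$. The functions $\phi_\nu(u)=(1-|Nu-\nu|)_+$, $0\le\nu\le N$, sum to one on $[0,1]$. By a *mark* we mean one of the variables $1$, $Y$, $|Y|$ and $q_k(\eta^*(\mathbf X),Y)$, $k=1,2,3$. Every mark $\xi$ satisfies $|\xi|\le C(1+|Y|)$. Put

$$\Gamma_n=N\max_{\xi,j,\nu}\ \sup_{f_1,\dots,f_d\in\mathcal L}\Big|(\mathbb P_n-\mathbb P)\Big[\xi\,\phi_\nu(X_j)\prod_{l=1}^df_l(X_l)\Big]\Big|,\qquad\varepsilon_n=\Gamma_n+h_+^r+n^{-1/2}.$$

LEMMA 1. $E\Gamma_n\le C(nh_-^2)^{-1/2}$.

PROOF. Fix $\xi$ and $j$, and denote the supremum by $Z_\nu$. The envelope $F=|\xi|\phi_\nu(X_j)$ satisfies $\mathbb PF^2\le C/N$. The products $\prod_lf_l$ have sup-norm entropy at most $CN/t$ at radius $t\le1$. Proposition 1 therefore gives $EZ_\nu\le Cn^{-1/2}$.

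Replacing one observation changes $Z_\nu$ by at most $n^{-1}$ times the sum of the two envelope values. The Efron–Stein inequality [2] gives $\operatorname{var}Z_\nu\le2\mathbb PF^2/n\le C/(nN)$. Hence

$$E\max_\nu Z_\nu\le\max_\nu EZ_\nu+\Big(\sum_\nu\operatorname{var}Z_\nu\Big)^{1/2}\le Cn^{-1/2}.\qquad\square$$

Thus $\varepsilon_n=o_p(1)$. From now on we work on the event that $\varepsilon_n$ is below a sufficiently small constant.

Call a measurable function $\alpha_l(z,u)$ on $\{|z-u|\le h_l\}$ *$B$-admissible* if it is bounded by $B$ and is $BN$-Lipschitz in $u$. No regularity in $z$ is required. A *$B$-admissible sum* is a function $\sum_l\alpha_l(z_l,u_l)$ with $B$-admissible terms. For a suitable $B$, the entries of $U_l$ are admissible, and $\eta^*$ and all $\theta\in\Theta_M$ are admissible sums. A product of admissible functions of the same coordinate is admissible with a larger constant.

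LEMMA 2. *Fix $B$. The following bounds are uniform over marks $\xi$, $B$-admissible $\alpha_1,\dots,\alpha_d$ and $B$-admissible sums $\beta,\beta'$.*

(i) *$|(\mathbb P_n^{j,x}-\mathbb P^{j,x})[\xi\prod_l\alpha_l]|\le C\Gamma_n$. In particular, $\mathbb P_n^{j,x}(1+|Y|)\le C$.*

(ii) *For each continuous $A:\mathbb R^2\to\mathbb R$, $(\mathbb P_n^{j,x}-\mathbb P^{j,x})[\xi A(\beta,\beta')\prod_l\alpha_l]=o_p(1)$.*

PROOF. The denominator of $K_l$ lies in $[h_l/2,h_l]$ and is $C$-Lipschitz in $u$. So $u\mapsto h_lK_l(z,u)\alpha_l(z,u)$ is bounded by $C$, is $CN$-Lipschitz, and vanishes for $|u-z|\ge h_l$. For two given values of $u$, only a set of $z$ of measure at most $4h_l$ contributes to $\bar\alpha_l(u)=\int K_l(z,u)\alpha_l(z,u)\,dz$. Therefore $\bar\alpha_l\in C\mathcal L$.

The quantity in (i) is the absolute value of

$$h_j^{-1}\sum_\nu(\mathbb P_n-\mathbb P)\Big[\xi\,\phi_\nu(X_j)\,h_jK_j(x,X_j)\alpha_j(x,X_j)\prod_{l\ne j}\bar\alpha_l(X_l)\Big].$$

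At most $2Nh_j+3\le5Nh_j$ summands are nonzero, and each is at most $C\Gamma_n/N$ in absolute value. Since also $\mathbb P^{j,x}(1+|Y|)\le C$, this proves (i).

For (ii), approximate $A$ within $t$ on $[-dB,dB]^2$ by a polynomial. A polynomial in $(\beta,\beta')$ is a finite sum of products of admissible functions. By (i), the quantity in (ii) is bounded by $Ct+C_t\Gamma_n$. As $t>0$ is arbitrary, (ii) follows. $\square$

The population local polynomial fit of a function $\varphi$ is

$$L_j\varphi(x)=\Psi_j(x)^{-1}\int K_j(x,u)U_j(x,u)\varphi(u)w_j(u)\,du,$$

where

$$\Psi_j(x)=\int K_j(x,u)U_j(x,u)U_j(x,u)^Tw_j(u)\,du.$$

As $u$ ranges over $[0,1]$, $(u-x)/h_j$ covers $[0,1]$ or $[-1,0]$. Hence the eigenvalues of $\Psi_j(x)$ lie in $[c,C]$, and the same is true with $p_j$ in place of $w_j$. The fit reproduces polynomials of degree less than $r$. In particular, with $e_1=(1,0,\dots,0)^T$,

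$$|L_j\varphi(x)-\varphi(x)e_1|\le C\sup_{|u-x|\le h_j}|\varphi(u)-\varphi(x)|.\tag{6}$$

For $\delta\in\mathcal G^0$, define $H\delta\in\mathcal G$ by $(H\delta)_0=\mathbb P(\omega\delta)$ and

$$(H\delta)_j(x)=\mathbb P^{j,x}(U_j\omega\delta)=\Psi_j(x)\{\delta_j(x)+L_j\Lambda_jS\delta(x)\}.\tag{7}$$

Let $\mathcal N$ be the space of tuples $(c_0,c_1e_1,\dots,c_de_1)$ with constants $c_j$ summing to zero. Then $\mathcal G=\mathcal G^0+\mathcal N$, and both $H\delta$ and $\widehat{\mathbf F}\theta$ are orthogonal to $\mathcal N$.

LEMMA 3. *For $\delta\in\mathcal G^0$, $\mathbb P\delta^2\ge c\|\delta\|_2^2$. For each continuous $\zeta\perp\mathcal N$ there is a unique continuous $\delta=H^{-1}\zeta\in\mathcal G^0$ with $H\delta=\zeta$. It satisfies $\|\delta\|_\infty\le C\|\zeta\|_\infty$.*

PROOF. View $\mathbb P$ as the law of $(\mathbf Z,\mathbf X,Y)$, where, given $(\mathbf X,Y)$, the $Z_j$ are independent with densities $K_j(\cdot,X_j)$. Conditioning on $\mathbf X$ and using A1 gives

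$$\begin{aligned}\mathbb P\delta^2&=E(S\delta(\mathbf X))^2+\sum_jE\operatorname{var}(\delta_j[Z_j,X_j]\,|\,X_j)\\&\ge c\Big(\delta_0^2+\sum_jE\,\delta_j[Z_j,X_j]^2\Big)\ge c\|\delta\|_2^2.\end{aligned}$$

So the bounded form $\langle H\delta,\delta'\rangle=\mathbb P(\omega\delta\delta')$ is coercive on $\mathcal G^0$. By the Riesz representation theorem there is a unique $\delta\in\mathcal G^0$ with $H\delta-\zeta\perp\mathcal G^0$, and $\|\delta\|_2\le C\|\zeta\|_2$. Since also $H\delta-\zeta\perp\mathcal N$, we have $H\delta=\zeta$.

By (7), $\delta_j=\Psi_j^{-1}\zeta_j-L_j\Lambda_jS\delta$. The right side is continuous. Boundedness of the $w_{jk}$ gives $\|\Lambda_jS\delta\|_\infty\le C\|\delta\|_2$, and the sup-norm bound follows. $\square$

Define $\theta^\circ\in\mathcal G^0$ as follows. Put $\theta^\circ_0=\eta_0^*$. Let $\theta_j^\circ[z,\cdot]$ be the Taylor polynomial of $\eta_j^*$ at $z$ of degree $r-1$, minus the constant that makes $\int S_j\theta_j^\circ=0$. That constant is $O(h_j^r)$. By Taylor's theorem,

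$$h_+^{-r}\{\theta_j^\circ[z,u]-\eta_j^*(u)\}\quad\text{is $C$-admissible.}\tag{8}$$

LEMMA 4. *With probability tending to one, for all $\mathbf h\in I_n$ there is a continuous $\widehat\theta\in\Theta_M$ with $\widehat{\mathbf F}\widehat\theta=0$ and $\|\widehat\theta-\theta^\circ\|_\infty\le C\varepsilon_n$. It satisfies*

$$\langle\widehat{\mathbf F}\theta,\theta-\widehat\theta\rangle\le-c\|\theta-\widehat\theta\|_2^2\quad\text{for all }\theta\in\Theta_M.\tag{9}$$

PROOF. Put $A(u,u',y)=-\int_0^1q_2(u'+t(u-u'),y)\,dt$. This function is affine in $y$ with continuous coefficients, and $q_1(u,y)-q_1(u',y)=-A(u,u',y)(u-u')$. For $u$ in any fixed bounded set,

$$c\le A(u,\eta^*(\mathbf X),m(\mathbf X))\le C.\tag{10}$$

Under A3(b) this follows from compactness. Under A3(a) it follows from compactness and

$$A(u,u',\mu(u'))=\psi(u)\int_0^1\mu'(u'+t(u-u'))\,dt>0,$$

which holds because $\psi$ and $\mu'$ have the same constant sign. Taking $u=\eta^*(\mathbf X)$ gives the bounds on $\omega$ used above.

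*Existence.* Let $\delta,\delta'\in\mathcal G^0$ be continuous with sup-norms at most $a_0\le1$. The $j$th entry of $\widehat{\mathbf F}(\theta^\circ+\delta)-\widehat{\mathbf F}(\theta^\circ+\delta')+H(\delta-\delta')$ is

$$\mathbb P_n^{j,x}[U_j\{W-A(\theta^\circ+\delta,\theta^\circ+\delta',Y)\}(\delta-\delta')]-(\mathbb P_n^{j,x}-\mathbb P^{j,x})[U_jW(\delta-\delta')].$$

For bounded $u$, $|q_3(u,y)|\le C(1+|y|)$. By (8) and Lemma 2(i), the display is therefore bounded by $C(a_0+\varepsilon_n)\|\delta-\delta'\|_\infty$. The zeroth entry is the integral of the first coordinate of the $j$th entry, so it obeys the same bound. Since $E(s|X_j)=0$, we also have $\|\widehat{\mathbf F}\theta^\circ\|_\infty\le C\varepsilon_n$.

Fix a small $a_0$. By Lemma 3, when $\varepsilon_n$ is small the map $\delta\mapsto\delta+H^{-1}\widehat{\mathbf F}(\theta^\circ+\delta)$ sends the ball of radius $a_0$ into itself and has Lipschitz constant at most $1/2$. Its fixed point has norm at most $C\varepsilon_n$. Adding it to $\theta^\circ$ gives $\widehat\theta$, which lies in $\Theta_M$ by the choice of $M$.

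*Proof of (9).* With $\delta=\theta-\widehat\theta$,

$$-\langle\widehat{\mathbf F}\theta,\delta\rangle=\mathbb P_n[A(\theta,\widehat\theta,Y)\delta^2].$$

Under $\mathbb P$ we may replace $Y$ by $m(\mathbf X)$. On the support of the kernels, $\widehat\theta[\mathbf z,\mathbf u]$ is within $C\varepsilon_n$ of $\eta^*(\mathbf u)$. So (10), uniform continuity and Lemma 3 give $\mathbb P[A(\theta,\widehat\theta,Y)\delta^2]\ge c\|\delta\|_2^2$. It remains to show that

$$|(\mathbb P_n-\mathbb P)[A(\theta,\widehat\theta,Y)\delta^2]|\le o_p(1)\|\delta\|_2^2\tag{11}$$

uniformly in $\theta\in\Theta_M$. We prove this for all $\delta\in\mathcal G$.

Absorb $\delta_0$ into $\delta_1$. Then $\delta^2$ is a finite sum of terms $\delta_{ja}(z_j)\delta_{kb}(z_k)U_{ja}U_{kb}$, where $a,b$ index coordinates. For $j=k$, apply Lemma 2(ii) at each $z_j=x$ and integrate over $x$.

For $j\ne k$, integrate out all variables except $z_j$ and $z_k$. The contribution takes the form $\iint\delta_{ja}(x)\delta_{kb}(v)\Xi(x,v)\,dx\,dv$, and

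$$\int|\Xi(x,v)|\,dv=(\mathbb P_n^{j,x}-\mathbb P^{j,x})\big[A(\theta,\widehat\theta,Y)\,U_{ja}U_{kb}\operatorname{sign}\Xi(x,z_k)\big].$$

The function $U_{kb}\operatorname{sign}\Xi(x,z_k)$ is admissible, because no regularity in $z_k$ is needed. By Lemma 2(ii), the display is $o_p(1)$ uniformly in $x$ and $\theta$. By symmetry, so is $\sup_v\int|\Xi(x,v)|\,dx$. The Cauchy–Schwarz inequality with respect to $|\Xi(x,v)|\,dx\,dv$ now gives (11). $\square$

Write $R_0=\widehat\theta_0-\eta_0^*$, $R_j(z,u)=\widehat\theta_j[z,u]-\eta_j^*(u)$ and $R=R_0+\sum_jR_j$. Let $\bar R=S\widehat\theta-\eta^*\in\mathcal H$, whose components are $\bar R_j(u)=\int K_j(z,u)R_j(z,u)\,dz$. Put

$$\zeta_j(x)=\Psi_j(x)^{-1}\mathbb P_n^{j,x}(U_js).$$

LEMMA 5. *Fix $B$. With probability tending to one,*

$$\widehat\theta_j=L_j\eta_j^*+\zeta_j-L_j\Lambda_j\bar R+O(\varepsilon_n^2).\tag{12}$$

*Moreover, let $f\in\mathcal H$ be such that all terms of $f/\varepsilon_n$ are $B$-admissible. Then equation (2) with $\eta=\eta^*+f$ has exactly one solution with $|t|\le M$. It is continuous in $x$ and satisfies*

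$$\widetilde\theta_j^{\,\eta^*+f}=L_j\eta_j^*+\zeta_j-L_j\Lambda_jf+O(\varepsilon_n^2).\tag{13}$$

PROOF. By (8) and Lemma 4, $R/\varepsilon_n$ is a $C$-admissible sum. Insert

$$q_1(\eta^*+R,Y)=s-WR+O((1+|Y|)R^2)$$

into $\widehat F_j\widehat\theta=0$. Lemma 2(i) lets us replace $\mathbb P_n^{j,x}(U_jWR)$ by $\mathbb P^{j,x}(U_j\omega R)$ at a cost $O(\Gamma_n\varepsilon_n)$. We obtain

$$\int K_j(x,u)U_j(x,u)\{R_j(x,u)+\Lambda_j\bar R(u)\}w_j(u)\,du=\mathbb P_n^{j,x}(U_js)+O(\varepsilon_n^2).\tag{14}$$

Multiplying by $\Psi_j(x)^{-1}$ gives (12).

Now let $\Phi_x(t)$ be the left side of (2). The estimates in the existence part of Lemma 4 give $|\Phi_x(\theta_j^\circ(x))|\le C\varepsilon_n$. For $t,t'$ within $a_0$ of $\theta_j^\circ(x)$, they also give

$$|\Phi_x(t)-\Phi_x(t')+\Psi_j(x)(t-t')|\le C(a_0+\varepsilon_n)|t-t'|.$$

Hence $t\mapsto t+\Psi_j(x)^{-1}\Phi_x(t)$ has a fixed point $\tilde t$ within $C\varepsilon_n$ of $\theta_j^\circ(x)$. It is continuous in $x$, being a uniform limit of continuous iterates.

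For $|t|\le M$, (10) and Lemma 2(ii) yield

$$\begin{aligned}-(t-\tilde t)^T\Phi_x(t)&=\mathbb P_n^{j,x}\big[A(\eta_{-j}+t^TU_j,\eta_{-j}+\tilde t^TU_j,Y)\{(t-\tilde t)^TU_j\}^2\big]\\&\ge\{c-o_p(1)\}|t-\tilde t|^2.\end{aligned}$$

So the solution is unique. The Taylor argument that led to (14), with $R$ replaced by $\tilde t^TU_j-\eta_j^*+f_{-j}$, gives (13). $\square$

Subtracting (13) with $f=0$ from (12) gives

$$\widehat\theta_j-\widetilde\theta_j^{\,\eta^*}=-L_j\Lambda_j\bar R+O(\varepsilon_n^2).\tag{15}$$

It remains to analyze $\Lambda_j\bar R(x)=\langle\rho^{j,x},\bar R\rangle_w$. From here on we also assume A5, and $\|\cdot\|_{C^\gamma}$ denotes the Hölder norm.

Let $\varphi^\perp(z,u)=\varphi(u)-(L_k\varphi)[z,u]$ be the residual of the local fit in coordinate $k$. For each $z$, it is orthogonal to the polynomials in $u$ of degree less than $r$ under the weight $K_k(z,u)w_k(u)$. Define

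$$\mathcal B_k(\varphi)=\iint K_k(z,u)\,\varphi^\perp(z,u)\,\eta_k^{*\perp}(z,u)\,w_k(u)\,du\,dz.$$

LEMMA 6. (i) *The components of $\rho^{j,x}$ are bounded in $C^\gamma$ uniformly in $x$. Each term of $\rho^{j,x}-\rho^{j,x'}$ has sup-norm at most $C|x-x'|^\gamma$.*

(ii) *$\mathcal B_k(\varphi)=o(h_k^{r+\gamma})$ as $h_k\to0$, uniformly over $\|\varphi\|_{C^\gamma}\le1$.*

PROOF. By A1 and A5, each $\Lambda_k$ is bounded from $\mathcal H$ to $C^\gamma$. Hence $\|\rho^{j,x}\|_w\le C$ and $\|\rho^{j,x}-\rho^{j,x'}\|_w\le C|x-x'|^\gamma$. Substituting these bounds in (4) proves (i).

For (ii), write $h=h_k$. By orthogonality, $\varphi^\perp(z,u)$ may be replaced in $\mathcal B_k$ by $\varphi(u)-\varphi(z)$, which is $O(h^\gamma)$. Since $\eta_k^{*\perp}=O(h^r)$, the points $z\notin[2h,1-2h]$ contribute $O(h^{r+\gamma+1})$.

Let $\pi_r(t)$ be the residual of $t^r/r!$ after projection in $L_2(K^0)$ onto the polynomials of degree less than $r$. Uniform continuity of $w_k$ and $\eta_k^{*(r)}$ gives

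$$\eta_k^{*\perp}(z,z+ht)=h^r\eta_k^{*(r)}(z)\pi_r(t)+o(h^r)$$

uniformly for $z\in[2h,1-2h]$ and $|t|\le1$. With $D=w_k\eta_k^{*(r)}$, it follows that

$$\mathcal B_k(\varphi)=h^r\int K^0(t)\pi_r(t)\int_{2h}^{1-2h}D(z)\{\varphi(z+ht)-\varphi(z)\}\,dz\,dt+o(h^{r+\gamma}).$$

Given $\epsilon>0$, choose a Lipschitz function $D_\epsilon$ with $\|D-D_\epsilon\|_\infty\le\epsilon$. The part of the inner integral that involves $D-D_\epsilon$ is at most $\epsilon h^\gamma$. In the other part, a change of variables moves the shift onto $D_\epsilon$ and gives the bound $C_\epsilon h$. Since $\gamma<1$, the inner integral is $o(h^\gamma)$. $\square$

By (i), the class $\{s\rho^{j,x}\}$ has $L_2$ bracketing numbers $O(t^{-1/\gamma})$ and a square-integrable envelope. Its members have mean zero, because $\rho^{j,x}$ is additive and $E(s|X_k)=0$ for all $k$. The bracketing central limit theorem [16, Theorem 2.5.6] gives

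$$\big(-\sqrt n\,\mathbb P_n(s\rho^{j,\cdot})\big)_{j\le d}\Longrightarrow(G_j)_{j\le d}\quad\text{in }(C[0,1])^d.\tag{16}$$

LEMMA 7. *Assume A1–A5, $nh_-^4\to\infty$ and $nh_+^{4r}\to0$. Then*

$$\langle\rho,\bar R\rangle_w=\mathbb P_n(s\rho)-\sum_k\mathcal B_k(\rho_k)+O_p(h_+^{r+2\gamma})+o_p(n^{-1/2})$$

*uniformly over $\rho=\rho^{j,x}$. The same holds for each fixed $\rho\in\mathcal H$ with components in $C^\gamma$.*

PROOF. By Lemma 1 and the bandwidth conditions, $\varepsilon_n^2=o_p(n^{-1/2})$. Absorb $\rho_0$ into $\rho_1$, which leaves $\mathcal B_1(\rho_1)$ unchanged. Take (14) in coordinate $k$ at the point $z$, multiply by $L_k\rho_k(z)^T$, and integrate over $z$. This gives

$$\iint K_k\,(\rho_k-\rho_k^\perp)(R_k+\Lambda_k\bar R)\,w_k\,du\,dz=\mathbb P_n(s\,S_kL_k\rho_k)+O(\varepsilon_n^2).\tag{17}$$

Put $\Delta=\max_k\|\Lambda_k\bar R\|_\infty$. The left side of (17) splits into three parts.

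- Since $\int K_k\,dz=1$, the part with $\rho_k(u)$ equals $\int\rho_k(\bar R_k+\Lambda_k\bar R)w_k=\langle\rho_k,\bar R\rangle_w$.
- The function $R_k(z,\cdot)+\eta_k^{*\perp}(z,\cdot)$ is a polynomial of degree less than $r$. So the part with $-\rho_k^\perp R_k$ equals $\mathcal B_k(\rho_k)$ exactly.
- By (6), $\rho_k^\perp=O(h_+^\gamma)$. So the remaining part is $O(h_+^\gamma\Delta)$.

For the right side, consider the functions $S_kL_k\rho_k^{j,x}-\rho_k^{j,x}$, indexed by $(x,h_k)$. They are bounded by $Ch_+^\gamma$. By A4, $K_kU_k$ and $K_kU_kU_k^T$ are Lipschitz in $h_k$ with constant $Ch_-^{-2}$, and hence so is $\Psi_k^{-1}$. Together with Lemma 6(i), this shows that two of these functions differ in sup-norm by at most $C|x-x'|^\gamma+Ch_-^{-2}|h_k-h_k'|$. Proposition 1 applies with $F=Ch_+^\gamma|s|$ and $\mathcal E(t)=C\log(n/t)$. As $E(s|X_k)=0$, it gives

$$\mathbb P_n[s(S_kL_k\rho_k-\rho_k)]=O_p\big(n^{-1/2}h_+^\gamma\sqrt{\log n}\big)=o_p(n^{-1/2}).$$

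The same argument applies to a fixed $\rho$. Summing (17) over $k$, we get

$$\langle\rho,\bar R\rangle_w=\mathbb P_n(s\rho)-\sum_k\mathcal B_k(\rho_k)+O(h_+^\gamma\Delta)+o_p(n^{-1/2}).\tag{18}$$

Take the supremum over $\rho=\rho^{j,x}$. By (16) and Lemma 6,

$$\Delta\le O_p(n^{-1/2})+Ch_+^{r+\gamma}+Ch_+^\gamma\Delta.$$

Since $\Delta$ is finite and $h_+\to0$, we have $\Delta=O_p(n^{-1/2}+h_+^{r+\gamma})$. Inserting this in (18) completes the proof. $\square$

PROOF OF THEOREM 1. Lemma 4 gives a solution, and (9) excludes any other in $\Theta_M$. For $\theta\in\Theta_M$ and $\delta=\theta-\widehat\theta$, (9) also gives

$$SQ(\theta)-SQ(\widehat\theta)=\int_0^1\langle\widehat{\mathbf F}(\widehat\theta+t\delta),\delta\rangle\,dt\le-\tfrac c2\|\delta\|_2^2.$$

This proves (i). Part (ii) is Lemma 5 with $f=0$.

For (iii), the tangent inequality for the strictly concave function $Q(\mu(\cdot),y)$ gives $SQ(\theta)\le SQ(\widehat\theta)$ for all $\theta\in\mathcal G^0$, with equality only if $\mathbb P_n\delta^2=0$. Lemma 3 and the proof of (11), with $A\equiv1$, show that $\mathbb P_n\delta^2\ge c\|\delta\|_2^2$ with probability tending to one. So equality forces $\delta=0$. $\square$

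PROOF OF THEOREM 2. Assumption A6 implies $nh_+^{4r}\to0$ and $h_+^{r+\gamma}=O(n^{-1/2})$. Lemmas 6 and 7 then give

$$\Lambda_j\bar R(x)=\mathbb P_n(s\rho^{j,x})+o_p(n^{-1/2}).\tag{19}$$

Insert this in (15). The operator $L_j$ is bounded in sup-norm. By (6) and the asymptotic equicontinuity contained in (16), it maps $\mathbb P_n(s\rho^{j,\cdot})$ to $\mathbb P_n(s\rho^{j,\cdot})e_1+o_p(n^{-1/2})$. This proves (5). The leading term does not depend on $\mathbf h$, so (16) gives the weak limit for random bandwidths as well. $\square$

PROOF OF COROLLARY 1. By (12) and (19),

$$\widehat\theta_j=L_j\eta_j^*+\zeta_j+O_p(n^{-1/2}).\tag{20}$$

At an interior point, $\Psi_j(x_j)\to w_j(x_j)\operatorname{diag}(1,\int t^2K^0)$. A Taylor expansion of $L_j\eta_j^*$ gives the stated mean. The vector $\zeta_j(x_j)$ is an average of independent centered terms. The variance of its first coordinate, multiplied by $n^{4/5}$, has the stated limit. Covariances between different $j$ are $O(n^{-1})$, because $p_{jk}$ and $E(s^2|\mathbf X)$ are bounded. Lindeberg's condition holds because

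$$h_j^{-1}E\big[s^2;|s|>c\sqrt{nh_j}\big]\le Ch_j^{-1}(nh_j)^{-1/4}E\big[|s|^{5/2};|s|>c\sqrt{nh_j}\big]\to0.$$

This proves the limit law under our norming.

For Lipschitz $\varphi$, Lemmas 6 and 7 and (19) give

$$\int\varphi\bar R_k=\langle\varphi/w_k,\bar R\rangle_w-\int\varphi\,\Lambda_k\bar R=O_p(n^{-1/2}),$$

and the same holds for $\varphi=w_k$. Since $\langle1,\bar R\rangle_w=R_0E\omega+\sum_k\int w_k\bar R_k$, we get $R_0=O_p(n^{-1/2})$. By (20) and $E\int|\zeta_j|^2\le C/(nh_j)$, both $\|\widehat\theta-\theta^\circ\|_2$ and $\|\bar R_k\|_{L_2}$ are $O_p(n^{-2/5})$. Approximation in $L_2$ by Lipschitz functions therefore yields

$$\int\varphi\bar R_k=o_p(n^{-2/5})\quad\text{for each bounded measurable }\varphi.\tag{21}$$

Put $\widehat W=-q_2(\widehat\theta,Y)$. The norming of [17] subtracts $\widehat c_j=\mathbb P_n(\widehat W\widehat\theta_j)/\mathbb P_n\widehat W$ from $\widehat\eta_j$, where $\widehat\theta_j$ stands for $\widehat\theta_j[z_j,u_j]$. It subtracts $c_j=E(\omega\eta_j^*)/E\omega$ from $\eta_j^*$. These constants are added to the respective intercepts. So it suffices to show that $\widehat c_j-c_j=o_p(n^{-2/5})$.

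By continuity of $q_3$ and Lemma 2(i),

$$\begin{aligned}\mathbb P_n(\widehat W\widehat\theta_j)={}&\mathbb P_n(W\eta_j^*)+\mathbb P[WR_j-q_3(\eta^*,Y)\eta_j^*R]\\&+o_p(1)\,\mathbb P_n[(1+|Y|)|R|]+O(\varepsilon_n^2).\end{aligned}$$

The first term is $E(\omega\eta_j^*)+O_p(n^{-1/2})$. The second is a multiple of $R_0$ plus a sum of integrals of the form (21). In the third,

$$\mathbb P_n[(1+|Y|)|R|]\le C(\|\widehat\theta-\theta^\circ\|_2+h_+^2)=O_p(n^{-2/5}).$$

Thus the numerator of $\widehat c_j$ is $E(\omega\eta_j^*)+o_p(n^{-2/5})$. The same expansion shows that the denominator is $E\omega+o_p(n^{-2/5})$. $\square$

PROOF OF THEOREM 3. In the exponential family, $E(s^2|\mathbf X)=\sigma^2\omega$, and the log-likelihood is $\sigma^{-2}Q$ up to a term free of the parameter. A Taylor expansion gives, under $P_{n,0}$,

$$\log\frac{dP_{n,f}}{dP_{n,0}}=\sigma^{-2}\sqrt n\,\mathbb P_n(sf)-\tfrac12\sigma^{-2}\|f\|_w^2+o_p(1).$$

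So the experiments satisfy the condition of Proposition 2 with $|f|=\|f\|_w/\sigma$, and $P_{n,f}$ is contiguous to $P_{n,0}$. Apply (13) to $f/\sqrt n$ and to $0$, and use (6). We obtain

$$\sqrt n\,\big(\widetilde\eta_j^{\,\eta^*+f/\sqrt n}-\widetilde\eta_j^{\,\eta^*}\big)=-\Lambda_jf+o_p(1)\tag{22}$$

in sup-norm under $P_{n,0}$. By contiguity, (22) also holds under $P_{n,f}$.

The center $\eta^*$ is fixed, so $T_n'=\sqrt n(T_n-\widetilde\eta_j^{\,\eta^*})$ is a statistic. The function $\ell$ is bounded and uniformly continuous. By (22), the expectation in $\mathcal R(T)$ therefore equals $E_{n,f}\,\ell(\|T_n'+\Lambda_jf\|)+o(1)$.

For a finite signed measure $\nu$ on $[0,1]$, let $\rho^\nu=\int\rho^{j,x}\,\nu(dx)$. Then $\int G_j\,d\nu$ has variance $\sigma^2\|\rho^\nu\|_w^2$. Since $\mathcal D$ is dense in $\mathcal H$, this is also the squared norm, with respect to $|\cdot|$, of the functional $f\mapsto\int\Lambda_jf\,d\nu=\langle\rho^\nu,f\rangle_w$. Proposition 2 with $\Lambda=-\Lambda_j$ gives the lower bound.

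By (5), the limiting covariance of $\sqrt n(\widehat\eta_j-\widetilde\eta_j^{\,\eta^*})(x)$ with the log-likelihood ratio is $-\sigma^{-2}E(s^2\rho^{j,x}f)=-\Lambda_jf(x)$. By Le Cam's third lemma, this process converges under $P_{n,f}$ to $G_j-\Lambda_jf$. Subtracting (22) shows that

$$\sqrt n\,\big(\widehat\eta_j-\widetilde\eta_j^{\,\eta^*+f/\sqrt n}\big)\Longrightarrow G_j\quad\text{under }P_{n,f},\text{ for every }f\in\mathcal D.$$

Hence $\mathcal R(\widehat\eta_j)=E\,\ell(\|G_j\|)$. $\square$

PROOF OF THEOREM 4. Take the identity link, $V\equiv1$, standard normal errors and $\eta_0^*=\eta_1^*=0$. Put

$$\chi(u)=\sum_{\nu\ge1}2^{-\gamma\nu}\cos(2\pi2^\nu u),\qquad\eta_2^*(u)=\sum_{\nu\ge1}\nu^{-2}2^{-r\nu}\cos(2\pi2^\nu u).$$

The Weierstrass function $\chi$ is in $C^\gamma$, and $\eta_2^*$ is $r$ times continuously differentiable. Let $\mathbf X$ have density $1+c_0\cos(2\pi u_1)\chi(u_2)$, where $0<c_0\|\chi\|_\infty\le1/2$. Then A1–A5 hold and $w_1=w_2=1$. Substitution in (4) verifies that

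$$\rho^{1,x}(\mathbf u)=1+\tau(x)\Big\{\chi(u_2)-c_0\cos(2\pi u_1)\int\chi^2\Big\},\qquad\tau(x)=\frac{c_0\cos2\pi x}{1-\frac12c_0^2\int\chi^2}.$$

The bandwidth $h=n^{-a}$ satisfies the conditions of Lemma 7. That lemma, (15) and (6) give

$$\widehat\eta_1(1/2)-\widetilde\eta_1(1/2)=\{\tau(1/2)+o(1)\}\mathcal B_2(\chi)+O_p(n^{-1/2}+h^{r+2\gamma}),\tag{23}$$

and $\tau(1/2)\ne0$.

Let $\Pi$ be the projection in $L_2(K^0)$ onto the orthogonal complement of the polynomials of degree less than $r$. For $z\in[2h,1-2h]$, the inner integral in $\mathcal B_2(\chi)$ equals

$$\big\langle\Pi\chi(z+h\,\cdot),\,\Pi\eta_2^*(z+h\,\cdot)\big\rangle_{L_2(K^0)}.$$

With $\chi$ and $\eta_2^*$ extended periodically, both expressions are $O(h^{r+\gamma})$ for every $z$. Distinct frequencies are orthogonal after integration over $z\in[0,1]$. Therefore

$$\mathcal B_2(\chi)=\tfrac12\sum_{\nu\ge1}\nu^{-2}2^{-(r+\gamma)\nu}\,\Omega(2\pi2^\nu h)+O(h^{r+\gamma+1}),$$

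where $\Omega(t)=\|\Pi\cos(t\,\cdot)\|_{L_2(K^0)}^2+\|\Pi\sin(t\,\cdot)\|_{L_2(K^0)}^2$.

The function $\Omega$ is continuous. It is positive for $t>0$, since $\cos(t\,\cdot)$ agrees with no polynomial on a set of positive measure. Keeping only the term with $1\le2^\nu h<2$ gives $\mathcal B_2(\chi)\ge ch^{r+\gamma}/\log^2n$ for large $n$. Since $a(r+\gamma)<1/2$, this lower bound is of larger order than both $n^{-1/2}$ and $h^{r+2\gamma}$. The theorem follows from (23). $\square$

PROOF OF THEOREM 5. Let $\theta\in\Theta_M$ and $\delta=\theta-\widehat\theta$. For $\delta'\in\mathcal G$, the Cauchy–Schwarz inequality and the bound $\mathbb P_n^{j,x}(1+|Y|)\le C$ give

$$|\langle\widehat{\mathbf F}\theta,\delta'\rangle|\le C\,\mathbb P_n[(1+|Y|)|\delta||\delta'|]\le C\|\delta\|_2\|\delta'\|_2.$$

Thus $\|\widehat{\mathbf F}\theta\|_2\le C\|\delta\|_2$. The projection $\Pi_M$ is nonexpansive and fixes $\widehat\theta$. By (9),

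$$\|\Pi_M(\theta+\lambda\widehat{\mathbf F}\theta)-\widehat\theta\|_2^2\le(1-2c\lambda+C^2\lambda^2)\|\delta\|_2^2\le(1-c\lambda)\|\delta\|_2^2$$

for $\lambda\le\lambda_0=c/C^2$. Iterating this inequality proves the theorem. $\square$
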